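\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Restricted Isometry Thresholds for $\ell_1/\ell_p^q$ Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the restricted isometry conditions under which the fractional $\ell_1/\ell_p^q$ model recovers every $k$-sparse signal, for all $p>1$ and $0<q\le1$. For $1<p\le2$ we characterize the optimal bound on $\delta_{\lceil tk\rceil}$ for every $t\ge2$. If $p\le5/3$, it equals the basis pursuit bound $\sqrt{1-1/t}$ for every $q$. If $p=2$, the condition $\delta_{2k}<1/\sqrt2$ suffices for all $k$ exactly when $q\le2-\sqrt2$. At $(p,q)=(1.5,0.8)$ and $(2,0.7)$, this raises the bounds $0.260$ and $0.327$ of Zhao, Hu and Wang to the optimal values $0.707$ and $0.704$. For $p>2$ the optimal bound decays like $k^{1/p-1/2}$, and we find its leading constant. In that range, uniform recovery requires at least a constant multiple of $\min\{n,k^{2-2/p}\}$ measurements, whatever the sensing matrix.
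\end{abstract}

\section{Introduction}

A basic task in compressed sensing is to reconstruct a vector $x^*\in\R^n$ with at most $k$ nonzero entries from data $b=Ax^*+e$, where $A\in\R^{m\times n}$ and $\|e\|_2\le\varepsilon$. Finding the sparsest vector consistent with the data is NP-hard \cite{Nat}. The usual substitute is basis pursuit,
\[
\operatorname{minimize}\quad \|x\|_1\qquad\text{subject to}\quad\|Ax-b\|_2\le\varepsilon .
\]
Its behavior under the Restricted Isometry Property (RIP) \cite{CT} is known exactly. Cai and Zhang \cite{CZ} proved that, for $t\ge4/3$, the condition $\delta_{\lceil tk\rceil}<\sqrt{1-1/t}$ guarantees stable recovery and that no larger constant works for all $k$. At order $2k$, matching counterexamples had been found by Davies and Gribonval \cite{DG}.

Nonconvex alternatives include differences of norms \cite{Huo} and ratios of norms \cite{Rah}. Zhao, Hu and Wang \cite{ZHW} linked the two through the model
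\begin{equation}\label{prob}
\operatorname{minimize}\quad F(x):=\frac{\|x\|_1}{\|x\|_p^q}\qquad\text{subject to}\quad\|Ax-b\|_2\le\varepsilon,\quad x\ne0,
\end{equation}
where $p>1$ and $0<q\le1$. Two kinds of earlier guarantees are relevant here.

\begin{enumerate}
\item[(a)] Null Space Conditions: For $q=1$, exact recovery holds if $\|h\|_1>3k^{1-1/p}\|h\|_p$ for all nonzero $h\in\ker A$. See Xu et al.\ \cite{Xu} for $p=2$ and Zhou and Yu \cite{ZY} for general $p$. For $p\ge2$, Yu and Huang \cite[Theorem~4.5]{YH} deduced that $O(k^{2-2/p}\log n)$ sub-Gaussian measurements suffice.

\item[(b)] RIP Conditions: Xie, Su and Ge \cite{XSG} gave a condition on $\delta_{2k}$ for $q=1$. More general scale-invariant ratios are treated by Zhan and Wan \cite{ZW} and by Yu and Huang \cite[Theorem~5.3]{YH}. For general $q$, the main recovery guarantee of \cite[Theorem~4.1]{ZHW}, applied to all $k$-sparse signals, requires
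\begin{equation}\label{old}
\delta_{2k}<\hat\delta:=\Bigl(1+k^{\max\{0,1-2/p\}}(qt_0+q+1)^2\Bigr)^{-1/2},
\end{equation}
where $t_0>1$ solves $t_0^p=qt_0+q+1$.
\end{enumerate}

These are sufficient conditions, and \eqref{old} is always more restrictive than the condition for basis pursuit. We determine how much of this loss is inherent in \eqref{prob}. The results are as follows.

\begin{enumerate}
\item Critical Order. For all $p,q,k$ and every prescribed isometry constant, one extremal quantity gives the required RIP order up to an absolute additive constant. It comes with a dimension-free error bound (Theorem~\ref{thm:order}).
\item Sharp Thresholds for $p\le2$. For every $t\ge2$, the optimal bound on $\delta_{\lceil tk\rceil}$ is given by a program whose size does not depend on $k$ or $n$. The bound always exceeds $0.629$. We evaluate it for $p=2$, and prove that it equals $\sqrt{1-1/t}$ on an explicit region containing all $p\le5/3$ (Theorem~\ref{thm:main}).
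\item Sharp Asymptotics for $p>2$. The decay $k^{1/p-1/2}$ in \eqref{old} is unavoidable, and we find the optimal leading constant. We also show that the sampling rate in (a) is optimal up to the logarithm, among all matrices (Theorem~\ref{thm:large}).
\end{enumerate}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:order} identifies the critical order. Sections~\ref{sec:small} and~\ref{sec:large} evaluate it for $p\le2$ and $p>2$, respectively, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:not}

The standard basis vectors are $e_i$, and $\one_I=\sum_{i\in I}e_i$. For an integer $j$, $\one_j$ is the all-ones vector of length $j$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. We obtain $x_{(-s)}$ from $x$ by setting its $s$ largest entries in magnitude to zero. The restricted isometry constant $\delta_s=\delta_s(A)$ is the least nonnegative number such that
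\[
(1-\delta_s)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta_s)\|x\|_2^2\qquad\text{for all $s$-sparse }x.
\]

With a parameter $\delta\in(0,1)$ we always associate
\[
\kappa=\frac{1+\delta}{1-\delta},\qquad a=\kappa-1,\qquad\text{so that}\qquad\frac{a^2}{4\kappa}=\frac{\delta^2}{1-\delta^2}.
\]
Note that $\delta\ge1/2$ is equivalent to $a\ge2$. Define
\[
\psi(u)=\min\{a|u|,\kappa-u^2\},\qquad\bar\psi(u)=\kappa-\max\{1,u^2\},\qquad\Psi(h)=\sum_i\psi(h_i).
\]
For $|u|\ge1$, both $\psi$ and $\bar\psi$ equal $\kappa-u^2$. For $|u|\le1$, they equal $a|u|$ and $a$, respectively. The function $\bar\psi$ is concave.

\begin{definition}
A \emph{$k$-pair} consists of nonzero vectors $x,z\in\R^n$, for any $n$, such that $x$ is $k$-sparse and $F(z)\le F(x)$. The \emph{critical order} is
\[
\Lambda_k(\delta)=\kappa^{-1}\sup\{\Psi(z-x):(x,z)\text{ is a $k$-pair}\}.
\]
\end{definition}

Since $F(\tau x)=\tau^{1-q}F(x)$ for $\tau>0$, a positive multiple of a $k$-pair is a $k$-pair.

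\section{The Critical Order of the $\ell_1/\ell_p^q$ Model}\label{sec:order}

In this section $p>1$ and $0<q\le1$ are arbitrary. The following theorem justifies the name of $\Lambda_k$.

\begin{theorem}[Critical Order]\label{thm:order}
Let $k\ge1$ and $s\ge2$ be integers, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Assume that $s\ge\Lambda_k(\delta)+1$, or that $s\ge\Lambda_k(\delta)$ and $\delta\ge1/2$. Let $\delta_s(A)<\delta$ and $b=Ax^*+e$, where $x^*\ne0$ is $k$-sparse and $\|e\|_2\le\varepsilon$. Then every feasible point $\bar x$ of \eqref{prob} with $F(\bar x)\le F(x^*)$, and in particular every solution, satisfies
\begin{equation}\label{err}
\|\bar x-x^*\|_2\le\frac{4\varepsilon}{\delta-\delta_s(A)}.
\end{equation}
\item[(ii)] If $s\le\Lambda_k(\delta)-5/4$, there are a matrix $A$ with $\delta_s(A)<\delta$, a $k$-sparse $x\ne0$ and a vector $z\ne0$ such that $Az=Ax$ and $F(z)<F(x)$.
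\end{enumerate}
\end{theorem}

For $\varepsilon=0$, part (i) says that $x^*$ is the unique solution. The proof uses two lemmas. The first builds on the method of Cai and Zhang \cite{CZ}, who write the tail of the error as a convex combination of sparse vectors and compare pairs of sparse test vectors. Here the head is chosen by a threshold, and one coordinate may be shared between head and tail.

\begin{lemma}\label{lem:rip}
Let $s\ge1$ be an integer, and suppose that $\Psi(\tau h)\le\kappa s$ for all $\tau>0$. Let $s'=s+1$, or let $s'=s\ge2$ and $\delta\ge1/2$. If $\delta_{s'}<\delta$, then $\|h\|_2\le2\|Ah\|_2/(\delta-\delta_{s'})$.
\end{lemma}

\begin{proof}
If $h$ is $s$-sparse, use $\sqrt{1-\delta_{s'}}\ge\delta-\delta_{s'}$. Otherwise, after deleting columns and changing signs, we may assume that all $h_i>0$ and $n>s$. Put $c=a/\kappa=2\delta/(1+\delta)$.

\emph{Step 1: choice of the head.}
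Give index $i$ the weight $c\tau h_i/2$ while $\tau h_i<1$, and the weight $1$ once $\tau h_i>1$. Increase $\tau$ from $0$. Whenever some entries $\tau h_i$ reach $1$, raise their weights continuously from $c/2$ to $1$, one at a time. The total weight moves continuously from $0$ to $n$. Stop when it equals $s$, and rescale $h$ so that $\tau=1$.

The indices now split into three sets. On $T$ we have $h_i\ge1$ and weight $1$. On $D$ we have $h_i\le1$ and weight $ch_i/2$. The set $J$ is either empty or a single index $j$ with $h_j=1$ and weight $\pi\in(c/2,1)$. Put $d=s-|T|$ and $\omega=2\pi-c$. If $J=\emptyset$, we set $\pi=\omega=0$ and $e_j=0$ instead. The weights outside $T$ lie in $(0,1)$ and sum to $d$, so $|D|\ge d\ge1$.

We have $a\|h_D\|_1=2\kappa(d-\pi)$ and $\Psi(h)=\kappa|T|-\|h_T\|_2^2+a\|h_D\|_1+a|J|\le\kappa s$. Hence
\begin{equation}\label{head}
\pi+\tfrac c2\|h_D\|_1\le d,\qquad\|h_T\|_2^2\ge\kappa(d-\omega).
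\end{equation}
In the single case $s'=s$, $d=1$, $\pi>c$, we replace both $\pi$ and $\omega$ by $c$. Then \eqref{head} still holds, because $T\ne\emptyset$ and $\kappa(1-c)=1$.

\emph{Step 2: test vectors.}
Put $\vartheta=1-\pi/d$. The vector $ch_D/2$ lies in the polytope
\[
\{y\in\R^D:\|y\|_\infty\le\vartheta,\ \|y\|_1\le d\vartheta\}.
\]
Indeed, the $\ell_1$ bound is in \eqref{head}. It implies the $\ell_\infty$ bound if $d=1$, while $\vartheta\ge1/2$ if $d\ge2$. Each vertex of this polytope has exactly $d$ nonzero entries, all equal to $\pm\vartheta$.

Fix a vertex. After replacing some $e_i$, $i\in D$, by $-e_i$, write it as $\vartheta\one_I$. Let the random index $\iota$ equal $j$ with probability $1-\pi$ and each $i\in I$ with probability $\pi/d$. Set
\[
v=(2-c)h_T+\omega e_j,\qquad U=h_T+e_j+\one_I-e_\iota,\qquad W=v-U.
\]
Then $U$ is $s$-sparse, $\|U\|_2^2=Q:=\|h_T\|_2^2+d$, and $\E(U-W)=ch_T+ce_j+2\vartheta\one_I$. By \eqref{head},
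\[
\E\|W\|_2^2=Q-\langle v,\E(U-W)\rangle=\kappa^{-2}\|h_T\|_2^2+d-c\omega\le Q/\kappa .
\]
In Step 3 we prove that
\begin{equation}\label{upper}
\E\|AW\|_2^2\le(1+\delta)\E\|W\|_2^2.
\end{equation}
Granting this, we get
\[
\langle Av,A\,\E(U-W)\rangle=\E\|AU\|_2^2-\E\|AW\|_2^2\ge(\delta-\delta_{s'})Q.
\]
Neither $v$ nor $Q$ depends on the vertex. Averaging over vertices therefore gives $c\langle Av,Ah\rangle\ge(\delta-\delta_{s'})Q$.

The vector $v$ is $s$-sparse and $0\le\omega\le2-c=2/(1+\delta)$, so $\|Av\|_2\le2\sqrt{Q/(1+\delta)}$. Also, \eqref{head} gives $\|h\|_2^2\le\|h_T\|_2^2+|J|+\|h_D\|_1\le2Q/c$. Thus
\[
(\delta-\delta_{s'})\|h\|_2\le2\sqrt{\frac{2c}{1+\delta}}\,\|Ah\|_2=\frac{4\sqrt\delta}{1+\delta}\|Ah\|_2\le2\|Ah\|_2 .
\]

\emph{Step 3: proof of \eqref{upper}.}
The vector $W$ is supported on $T\cup J\cup I$. It is therefore $s'$-sparse unless $J\ne\emptyset$ and $s'=s$, which we now assume. Then $c\ge2/3$ and $s\ge2>\omega$, so \eqref{head} forces $T\ne\emptyset$.

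The quadratic form $P(u)=(1+\delta)\|u\|_2^2-\|Au\|_2^2$ is nonnegative on $s$-sparse vectors. Put
\[
\bar W=\E W,\qquad f=e_j-\one_I/d,\qquad g_i=e_i-\one_I/d,\qquad\bar P=\frac1d\sum_{i\in I}P(g_i).
\]
As $d+1\le s$, we have $P(f)\ge0$ and $\bar P\ge0$. The difference $W-\bar W$ equals $\pi f$ if $\iota=j$, and $g_i-(1-\pi)f$ if $\iota=i\in I$. Since $\sum_ig_i=0$,
\begin{equation}\label{EP}
\E P(W)=P(\bar W)+\pi(1-\pi)P(f)+\pi\bar P .
\end{equation}

The vector $\bar W+(c-\pi)f$ vanishes at $j$. If $\eta(d-1)=d-\pi+\xi$, the vector $\bar W+\xi f+\eta g_i$ vanishes at $i$. All these vectors are thus $s$-sparse. Suppose that $w\in[0,1]$ satisfies $w\xi+(1-w)(c-\pi)=0$. Average $P$ over them, with weight $1-w$ on the first and $w/d$ on each of the others. This gives
\[
P(\bar W)+\xi(\pi-c)P(f)+w\eta^2\bar P\ge0 .
\]
By \eqref{EP}, it suffices to arrange $\xi(\pi-c)\le\pi(1-\pi)$ and $w\eta^2\le\pi$.

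If $\pi\le c$, take $\xi=\pi-1$, $\eta=1$ and $w=(c-\pi)/(c+1-2\pi)$. Both inequalities follow from $0\le c-\pi\le\pi$.

If $\pi>c$, then $d\ge2$. Put $\zeta=1-\pi$, so that $0<\pi-c\le1/3-\zeta$, and take $\xi=3\zeta$. Then $\xi(\pi-c)\le\zeta(1-\zeta)$ and
\[
1\le\eta\le1+4\zeta,\qquad w=\frac{\pi-c}{\pi-c+3\zeta}\le\frac{1-3\zeta}{1+6\zeta}.
\]
Finally, $w\eta^2\le1-\zeta$ because $(1-\zeta)(1+6\zeta)-(1-3\zeta)(1+4\zeta)^2=2\zeta^2+48\zeta^3\ge0$.
\end{proof}

The second lemma uses pairwise exchanges of mass, as in pipage rounding \cite{AS}.

\begin{lemma}\label{lem:round}
Let $\Psi_0(h)=\kappa\sum_i\min\{h_i^2,1\}-\|h\|_2^2$. For every $k$-pair $(x,z)$ there is a $k$-pair $(x',z')$ with nonnegative entries such that $\Psi_0(z'-x')\ge\Psi(z-x)-5a/4$.
\end{lemma}

\begin{proof}
Let $S=\operatorname{supp}(x)$ and
\[
\Sigma=\sum_{i\in S}\bar\psi(z_i-x_i)+\sum_{i\notin S}\psi(z_i)\ \ge\ \Psi(z-x).
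\]
Replace $(x,z)$ by $(|x|,|z|)$, and then $x_i$ by $\max\{x_i,1\}$ for $i\in S$. Neither step increases $\max\{1,|z_i-x_i|\}$, so $\Sigma$ does not decrease. Nor does $F(x)$. To see this, let $x^\tau_i=\max\{x_i,\tau\}$ on $S$ and $x^\tau_i=0$ elsewhere. Except at finitely many $\tau$,
\[
\frac{d}{d\tau}\ln F(x^\tau)=|\{i\in S:x_i<\tau\}|\Bigl(\frac1{\|x^\tau\|_1}-\frac{q\tau^{p-1}}{\|x^\tau\|_p^p}\Bigr)\ge0,
\]
because $\|x^\tau\|_p^p\ge\tau^{p-1}\|x^\tau\|_1$.

Attach the interval $[x_i-1,x_i+1]$ to each $i\in S$, and $[0,1]$ to each $i\notin S$. All these intervals lie in $[0,\infty)$. Call $i$ loose if $z_i$ is interior to its interval. Suppose that two loose indices $i,j$ lie both in $S$ or both outside $S$. Move $z$ along $e_i-e_j$ within the two intervals. On this segment $\Sigma$ and $\|z\|_1$ are constant and $\|z\|_p$ is convex. So one endpoint has no larger $F(z)$ and has fewer loose indices.

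Repeat until at most one loose index remains on each side. An index that is not loose contributes equally to $\Sigma$ and $\Psi_0(z-x)$. A loose index loses at most $a$ if it lies in $S$, and $a(z_i-z_i^2)\le a/4$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(i) Put $h=\bar x-x^*$. Then $\|Ah\|_2\le2\varepsilon$, and $\Psi(\tau h)\le\kappa\Lambda_k(\delta)$ for all $\tau>0$. Apply Lemma~\ref{lem:rip} with $(s-1,s)$ or $(s,s)$ in place of $(s,s')$.

(ii) Since $a<\kappa$, some $k$-pair has $\Psi(z-x)>\kappa s+5a/4$. Lemma~\ref{lem:round} gives a nonnegative $k$-pair with $\Psi_0(z-x)>\kappa s$. In particular, $z-x$ has more than $s\ge2$ nonzero entries.

A small perturbation preserves $\Psi_0(z-x)>\kappa s$ and ensures $F(z)<F(x)$. If $z$ has at least two nonzero entries, move a little mass from a smallest one to another. Otherwise $x$ has at least two nonzero entries. Then $F(z)=1<F(x)$ if $q=1$, and we shrink $z$ slightly if $q<1$.

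Put $h=z-x$ and $\nu=\|h_{(-s)}\|_2^2/\|h\|_2^2$. From $\sum_i\min\{h_i^2,1\}\le s+\|h_{(-s)}\|_2^2$ we get $\nu>1/\kappa$. As in \cite{DG,CZ}, take a matrix $B$ whose rows form an orthonormal basis of $h^\perp$. For $s$-sparse $u$, the Cauchy--Schwarz inequality gives
\[
\nu\|u\|_2^2\le\|u\|_2^2-\frac{\langle u,h\rangle^2}{\|h\|_2^2}=\|Bu\|_2^2\le\|u\|_2^2 .
\]
Hence $A=\sqrt{2/(1+\nu)}\,B$ satisfies $Ah=0$ and $\delta_s(A)\le(1-\nu)/(1+\nu)<\delta$.
\end{proof}

\section{RIP Analysis for $1<p\le2$}\label{sec:small}

\subsection{The Sharp Threshold}

Throughout this section $1<p\le2$ and $0<q\le1$. For nonnegative weights $w$, let
$F_w(x)=\sum_iw_i|x_i|\big/(\sum_iw_i|x_i|^p)^{q/p}$. Define
\begin{equation}\label{Theta}
\Theta(\delta)=\frac1\kappa\sup\Bigl\{\sum_{i=1}^3w_i\psi(z_i-x_i):\ w\in\R_+^3,\ x,z\in\R^3,\ \sum_{i:x_i\ne0}w_i\le1,\ F_w(z)\le F_w(x)\Bigr\},
\end{equation}
where both denominators are required to be positive. We also need
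\[
\tilde q=\frac{2q(p-1)}{p+pq-2q}\in(0,q],\qquad
\kappa_q(t)=\inf\Bigl\{\frac{ru^2+r^{q/2-1}u}{r^{q/2}u-t+1}:\ r,u\ge1,\ r^{q/2}u>t-1\Bigr\}.
\]
Note that $\tilde q=q$ when $p=2$. The following is our main result.

\begin{theorem}[Sharp Threshold]\label{thm:main}
For every $t\ge2$, the number $\delta^*(t)=\max\{\delta\in(0,1):\Theta(\delta)\le t\}$ exists and has the following properties.
\begin{enumerate}
\item[(i)] Let $k\ge1$ and $\delta_{\lceil tk\rceil}(A)<\delta^*(t)$. Let $b=Ax^*+e$, where $x^*\ne0$ is $k$-sparse and $\|e\|_2\le\varepsilon$. Then every solution $\bar x$ of \eqref{prob} satisfies
\[
\|\bar x-x^*\|_2\le\frac{4\varepsilon}{\delta^*(t)-\delta_{\lceil tk\rceil}(A)} .
\]
Conversely, let $\delta^*(t)<\delta<1$. For every large $k$ there is a matrix with $\delta_{\lceil tk\rceil}<\delta$ for which some nonzero $k$-sparse signal does not solve its noiseless problem \eqref{prob}.
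\item[(ii)] We have
\[
\frac{17}{27}\le\frac{\kappa_{\tilde q}(t)-1}{\kappa_{\tilde q}(t)+1}\le\delta^*(t)\le\sqrt{1-\frac1t},
\]
and the middle inequality is an equality when $p=2$. For $2-\sqrt2\le q\le0.9$,
\begin{equation}\label{closed}
\kappa_q(2)=\frac{3-q}{1-q}\bigl[(1-q)(3-q)\bigr]^{1/(2-q)} .
\end{equation}
\item[(iii)] The equality $\delta^*(t)=\sqrt{1-1/t}$ holds in each of the following cases:
\begin{enumerate}
\item[(a)] $p\le5/3$;
\item[(b)] $\tilde q\le2-\sqrt{t/(t-1)}$;
\item[(c)] $(p,q)\ne(2,1)$ and $t$ is sufficiently large in terms of $p$ and $q$.
\end{enumerate}
When $p=2$, condition {\rm(b)} is also necessary.
\end{enumerate}
\end{theorem}

\subsection{Reduction to Three Blocks}

\begin{lemma}\label{lem:three}
We have $\Lambda_k(\delta)\le k\Theta(\delta)$ for all $k$, and $\Lambda_k(\delta)/k\to\Theta(\delta)$. If $\delta\ge1/2$, then $\kappa\Theta(\delta)\ge\kappa+a^2/4$, that is, $\Theta(\delta)\ge1/(1-\delta^2)$.
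\end{lemma}

\begin{proof}
Take a $k$-pair, delete the indices with $x_i=z_i=0$, and let $S=\operatorname{supp}(x)$. Consider the vectors $w\ge0$ with
\[
\sum_{i\in S}w_i=\frac{|S|}k,\qquad\sum_iw_i\Bigl(\frac{|z_i|}{\|z\|_1}-\frac{|x_i|}{\|x\|_1}\Bigr)=0,\qquad\sum_iw_i\Bigl(\frac{|z_i|^p}{\|z\|_p^p}-\frac{|x_i|^p}{\|x\|_p^p}\Bigr)=0 .
\]
They form a bounded polytope containing the constant vector $1/k$. On it, $F_w(z)/F_w(x)=F(z)/F(x)\le1$. The linear function $\sum_iw_i\psi(z_i-x_i)$ is maximized at a vertex, and a vertex has at most three nonzero entries. Hence $\Lambda_k\le k\Theta$.

Conversely, take a feasible point of \eqref{Theta}. Split a block with $w_iz_i\ne0$ into two blocks of weight $w_i/2$ with values $(x_i,z_i\pm\eta)$, where $0<\eta<|z_i|$. By strict convexity, now $F_w(z)<F_w(x)$. Repeating each block $\lfloor w_ik\rfloor$ times gives a $k$-pair for all large $k$. Letting $k\to\infty$ and then $\eta\to0$ shows that $\liminf\Lambda_k/k\ge\Theta$.

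For the last claim let $k\ge2$, $u=a/2\ge1$ and $j=\lceil(k-1)u\rceil-1$. Take $x=(X,u\one_{k-1},0)$ and $z=(X,0,\one_j)$. As $X\to\infty$,
\[
\ln F(z)-\ln F(x)=\frac{j-(k-1)u}{X}+o(1/X),
\]
which is eventually negative. This $k$-pair has $\Psi(z-x)\ge(k-1)(\kappa+a^2/4)-a$.
\end{proof}

\subsection{A Separable Upper Bound}

We bound $\Theta$ by Lagrange multipliers for $\|z\|_1$ and $\|z\|_p^p$. For $\theta\ge1$ put
\[
\beta=\frac a{p\theta^{p-1}-1},\qquad\alpha=a+\beta,\qquad\varphi(y)=\beta y^p-\alpha y,\qquad\ell(\theta)=1+\frac{1-\theta^{1-p}}{p-1}.
\]
The function $\varphi$ is convex on $[0,\infty)$, and
\begin{equation}\label{phi}
\varphi(1)=-a,\qquad\varphi'(\theta)=0,\qquad\varphi(\theta)=-\frac{a\theta}{\ell(\theta)},\qquad\varphi''(\theta)=\frac{(p-1)\alpha}\theta=\frac{ap}{\theta\ell(\theta)} .
\end{equation}
Thus each value of $\varphi''(\theta)$ in $(0,ap]$ corresponds to exactly one $\theta\ge1$.

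Let $N=1/(p-1)\ge1$. Call $\Gamma\ge1$ \emph{admissible} if
\begin{equation}\label{adm}
(1+\xi)^N-\tfrac12\ge\Gamma N\xi\qquad\text{for all }\xi\ge-1 .
\end{equation}
By Bernoulli's inequality, \eqref{adm} is automatic for $\xi\le0$, and $\Gamma=1$ is admissible. For $r\ge1$ put
\[
\lambda=r^{\tilde q/2},\qquad\rho=r/\lambda,\qquad\mu=\lambda/\rho=r^{\tilde q-1},\qquad\sigma=1-1/r .
\]
Then $\rho\ge\lambda\ge1$, and the definition of $\tilde q$ gives $\lambda\rho^{p-1}=\lambda^{p/q}$.

\begin{lemma}\label{lem:dual}
Let $\delta\ge1/2$, and let $\Gamma\le ap/2$ be admissible. For each $r>1$, choose $\theta$ so that $\varphi''(\theta)=2\Gamma\sigma$. Then
\[
\kappa\Theta(\delta)\le\max\Bigl\{\kappa+\frac{a^2}4,\ \sup_{r>1}\ \max_{1\le y\le\theta}\bigl[\bar\psi(y/\rho)-\mu\varphi(y)\bigr]\Bigr\}.
\]
\end{lemma}

\begin{proof}
Denote the right side by $V$, and note that $V\ge\kappa+a^2/4\ge2a$. Let $(x,z)$ be a $k$-pair, $S=\operatorname{supp}(x)$ and $h=z-x$. By Lemma~\ref{lem:three}, it suffices to show that $\Psi(h)\le kV$.

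If $\|z\|_1\le\|x\|_1$, then $\|h_{S^c}\|_1\le\|h_S\|_1$. Hence $\Psi(h)\le\sum_{i\in S}(\kappa-h_i^2+a|h_i|)\le k(\kappa+a^2/4)$.

Otherwise choose $r>1$ with $\lambda=\|z\|_1/\|x\|_1$. The inequality $F(z)\le F(x)$ says that $\|z\|_p^p\ge\lambda\rho^{p-1}\|x\|_p^p$. Therefore $\sum_i\varphi(|z_i|)\ge\mu\sum_i\varphi(\rho|x_i|)$, and
\begin{equation}\label{sep}
\Psi(h)\le\sum_{i\in S}L(|x_i|,|z_i|)+\sum_{i\notin S}(\psi+\varphi)(|z_i|),
\end{equation}
where
\[
L(X,Z)=\bar\psi(Z-X)+\varphi(Z)-\mu\varphi(\rho X).
\]
We will use that
\begin{equation}\label{inv}
\alpha=2\Gamma N\sigma\theta,\qquad\text{and}\qquad\varphi'(y)=\alpha\xi\iff y=\theta(1+\xi)^N\quad(\xi\ge-1).
\end{equation}

\emph{Step 1: indices outside $S$.}
On $[0,1]$, convexity gives $\varphi(y)\le-ay$, so $\psi+\varphi\le0$ there. By \eqref{adm} and \eqref{inv}, $\varphi'(y)\le2y$ for all $y\ge0$. So $\psi+\varphi$ is nonincreasing on $[1,\infty)$, and the last sum in \eqref{sep} is nonpositive. It remains to prove that $L\le V$ on $\R_+^2$.

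\emph{Step 2: $L$ attains its maximum.}
We have
\[
L\le\kappa-(Z-X)^2+\beta(Z^p-\lambda\rho^{p-1}X^p)+\alpha(\lambda X-Z).
\]
Let $p<2$. On the cone $Z\le\lambda^{1/p}X$, the term of degree $p$ is at most $-\beta\lambda(\rho^{p-1}-1)X^p$. Off this cone, $(Z-X)^2\ge(1-\lambda^{-1/p})^2Z^2$. So $L\to-\infty$ at infinity. If $p=2$, then $\Gamma=1$ and $\beta=\sigma$. The displayed bound becomes
\[
\kappa-(Z-rX)^2/r-\alpha(Z-rX)-\alpha(r-\lambda)X,
\]
which also tends to $-\infty$. Let $(X,Z)$ be a maximizer.

\emph{Step 3: boundary maximizers.}
If $X=0$, then $L\le a$ by Step 1 and $\bar\psi\le\psi+a$. If $Z=0$, put $y=\rho X$, so that $L=\bar\psi(y/\rho)-\mu\varphi(y)$. This function is nonincreasing for $y\ge\theta$. It is at most $2a$ for $y\le1$, since $\varphi$ decreases on $[0,1]$. Hence $L\le V$.

\emph{Step 4: interior maximizers.}
Let $X,Z>0$ and $u=Z-X$. By first-order optimality, $\bar\psi$ has a supergradient $-\alpha\xi$ at $u$ with $\varphi'(Z)=\lambda\varphi'(\rho X)=\alpha\xi$. By \eqref{inv} and convexity,
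\[
Z=\theta(1+\xi)^N,\qquad\rho X=\theta(1+\xi/\lambda)^N\le\theta\Bigl(1-\frac1\lambda+\frac{(1+\xi)^N}\lambda\Bigr).
\]
Since $r\ge\lambda^2$, we have $(\lambda-1)/(r-1)<1/2$. So \eqref{adm} yields
\[
u\ge\theta\sigma\Bigl((1+\xi)^N-\frac{\lambda-1}{r-1}\Bigr)>\theta\sigma\Gamma N\xi=\frac{\alpha\xi}2 .
\]
On the other hand, the supergradient condition gives $\alpha\xi=2u$ if $|u|>1$, and $\alpha\xi\ge2u$ if $-1\le u\le0$. Hence $0<u\le1$, and then $0\le\alpha\xi\le2$. In particular $Z\ge\rho X\ge\lambda X$. The identity $\varphi(y)=y\varphi'(y)/p-\alpha(1-1/p)y$ now gives
\[
L(X,Z)=a+\frac{\alpha\xi u}p-\alpha\Bigl(1-\frac1p\Bigr)(Z-\lambda X)\le a+2\le2a\le V.\qedhere
\]
\end{proof}

\subsection{Evaluation of the Threshold}

Our first application of Lemma~\ref{lem:dual} compares every $p\le2$ with $p=2$.

\begin{lemma}\label{lem:two}
Let $\delta\ge1/2$, and put
\[
M_q(\kappa)=\sup_{r,u\ge1}\bigl\{\kappa-ru^2+r^{q/2}(\kappa-1/r)u\bigr\}.
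\]
Then $\kappa\Theta(\delta)\le M_{\tilde q}(\kappa)$, with equality if $p=2$.
\end{lemma}

\begin{proof}
The choice $r=1$, $u=a/2$ shows that $M_{\tilde q}(\kappa)\ge\kappa+a^2/4$. Apply Lemma~\ref{lem:dual} with $\Gamma=1$. Since $\varphi''$ is nonincreasing, $\varphi(y)-\sigma y^2$ is convex on $[0,\theta]$. It vanishes at $0$ and equals $-a-\sigma$ at $1$. Hence
\[
0<-\varphi(y)\le ay-\sigma(y^2-y)\qquad(1\le y\le\theta).
\]
It is therefore enough to bound
\begin{equation}\label{quad}
\bar\psi(y/\rho)+\mu\bigl[ay-\sigma(y^2-y)\bigr].
\end{equation}
If $y<\rho$, keep $y$ fixed and decrease $r$ until $\rho=y$. The first term stays equal to $a$, while $\mu$ and the positive bracket do not decrease. So we may assume that $u=y/\rho\ge1$. Then \eqref{quad} equals $\kappa-ru^2+\lambda(\kappa-1/r)u\le M_{\tilde q}(\kappa)$.

Now let $p=2$. Fix $r>1$, $u\ge1$ and $0<v<r^{q/2}u$. Define $X>0$ by $r(r-1)X^2=ru^2-v$, and take
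\[
x=(X\sqrt k,\ u\one_{k-1},\ 0),\qquad z=(rX\sqrt k,\ 0,\ \one_{\lfloor vk\rfloor}).
\]
As $k\to\infty$, we have $\|z\|_2^2/\|x\|_2^2\to r$ and $\|z\|_1/\|x\|_1\to v/u<r^{q/2}$. So $(x,z)$ is eventually a $k$-pair, and
\[
\Psi(z-x)/k\to\kappa-u^2+av-(r-1)^2X^2=\kappa-ru^2+(\kappa-1/r)v .
\]
Let $v\uparrow r^{q/2}u$ and take the supremum. The case $r=1$ follows by continuity.
\end{proof}

The second application shows that the lower bound in Lemma~\ref{lem:three} is exact for small $p$.

\begin{lemma}\label{lem:flat}
The equality $\Theta(\delta)=1/(1-\delta^2)$ holds if $p\le5/3$ and $\delta\ge1/\sqrt2$. For each $p<2$, it holds for all $\delta$ sufficiently close to $1$.
\end{lemma}

\begin{proof}
Let $\Gamma\le ap/2$ be admissible. Let $\theta_1,\beta_1,\varphi_1$ be determined by $\varphi_1''(\theta_1)=2\Gamma$, which corresponds to $\sigma=1$. For the parameters in Lemma~\ref{lem:dual}, the relations $p\beta\theta^{p-1}=\alpha=2\Gamma N\sigma\theta$ give
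\[
\frac{\beta/\sigma}{(a/\sigma+\beta/\sigma)^{2-p}}=\frac{(2\Gamma N)^{p-1}}p=\frac{\beta_1}{(a+\beta_1)^{2-p}} .
\]
Since $a/\sigma\ge a$ and $w\mapsto w/(a+w)^{2-p}$ is increasing, it follows that $\beta\ge\sigma\beta_1$. Thus, for $y\ge1$,
\[
-\varphi(y)=ay-\beta(y^p-y)\le(1-\sigma)ay-\sigma\varphi_1(y).
\]
Also, $\bar\psi(y/\rho)\le\kappa-y^2/\rho^2=\kappa-\mu(1-\sigma)y^2$. As $\mu\le1$, we obtain
\[
\bar\psi(y/\rho)-\mu\varphi(y)\le\kappa+\mu\bigl[(1-\sigma)(ay-y^2)-\sigma\varphi_1(y)\bigr]\le\kappa+\max\{a^2/4,-\varphi_1(\theta_1)\}.
\]
By Lemmas~\ref{lem:three} and~\ref{lem:dual}, it remains to show that $-\varphi_1(\theta_1)\le a^2/4$. By \eqref{phi},
\begin{equation}\label{twoforms}
-\varphi_1(\theta_1)=\frac{a\theta_1}{\ell(\theta_1)}=\frac{a^2p}{2\Gamma\ell(\theta_1)^2}.
\end{equation}

First let $p\le5/3$ and $\delta\ge1/\sqrt2$, so that $N\ge3/2$ and $a\ge2+2\sqrt2$. We take $\Gamma=1.53$. Since $(1+w/N)^N$ is nondecreasing in $N$ for $w\ge0$, admissibility need only be checked at $N=3/2$. There, with $C=3\Gamma/2=2.295$,
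\[
\min_{\xi\ge-1}\bigl[(1+\xi)^{3/2}-C\xi\bigr]=C-\frac{4C^3}{27}>0.504 .
\]
Put $\theta_0=1.213^3<1.785$. The expression $\ell(\theta)=1+\int_1^\theta y^{-p}\,dy$ is nonincreasing in $p$, so
\[
\ell(\theta_0)\ge1+\tfrac32(1-1.213^{-2})>1.48 .
\]
Both $\ell(\theta)$ and $\theta/\ell(\theta)$ are nondecreasing on $[1,\infty)$, the latter because $\theta\ell'(\theta)\le1\le\ell(\theta)$. If $\theta_1\le\theta_0$, the first form in \eqref{twoforms} is at most $1.785a/1.48<1.207a<a^2/4$. If $\theta_1\ge\theta_0$, the second form is at most
\[
\frac{(5/3)a^2}{3.06\cdot1.48^2}<0.249a^2 .
\]

For general $p<2$, take $\Gamma=1$. As $\delta\to1$, we have $\theta_1\ell(\theta_1)=ap/2\to\infty$, so $\ell(\theta_1)\to p/(p-1)$. By \eqref{twoforms}, $-\varphi_1(\theta_1)/a^2\to(p-1)^2/(2p)<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $u$, the quantity $\psi(u)/\kappa$ is continuous and nondecreasing in $\delta$. Hence $\Theta$ is nondecreasing and lower semicontinuous. Rearranging the definitions gives
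\begin{equation}\label{equiv}
M_q(\kappa)\le t\kappa\iff\kappa\le\kappa_q(t).
\end{equation}
Substituting $w=\sqrt r\,u$ and using $r\le w^2$, we find
\[
M_{\tilde q}(\kappa)\le M_1(\kappa)\le\sup_{w\ge1}\{\kappa+\kappa w-w^2-1/w\}.
\]
Since $1/w\ge0.88-0.1936w$, we have $w^2+1/w-4.4(w-1)\ge w^2-4.5936w+5.28>0$. So $M_{\tilde q}(4.4)\le8.8$ and $\kappa_{\tilde q}(t)\ge4.4$. The value $\kappa=4.4$ corresponds to $\delta=17/27>1/2$. Lemmas~\ref{lem:three} and~\ref{lem:two} and \eqref{equiv} now show that $\delta^*(t)$ exists and satisfies the inequalities in (ii), with the stated equality for $p=2$.

For (i), we have $\Lambda_k(\delta^*(t))\le tk$ and $\delta^*(t)>1/2$, so Theorem~\ref{thm:order}(i) applies. If $\delta>\delta^*(t)$, then $\Lambda_k(\delta)/k\to\Theta(\delta)>t$, so Theorem~\ref{thm:order}(ii) applies for large $k$.

Next, for fixed $r$, the expression defining $M_q(\kappa)$ has its maximum over $u\in\R$ at $u=\sqrt{G(r)/r}$. The maximum is $\kappa+G(r)$, where
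\[
G(r)=\tfrac14r^{q-1}(\kappa-1/r)^2,\qquad\operatorname{sign}G'(r)=\operatorname{sign}\bigl(3-q-(1-q)\kappa r\bigr).
\]
Let $\delta=\sqrt{1-1/t}$, so that $a>2$ and $\kappa+G(1)=t\kappa$. If $q\le(\kappa-3)/(\kappa-1)=2-1/\delta$, then $G$ is nonincreasing on $[1,\infty)$, and $M_q(\kappa)=t\kappa$. Otherwise $G'(1)>0$. As $\sqrt{G(1)}=a/2>1$, the constraint $u\ge1$ is inactive near $r=1$, and $M_q(\kappa)>t\kappa$. Applied with $\tilde q$ in place of $q$, this proves (iii)(b) and its necessity for $p=2$. Lemma~\ref{lem:flat} gives (a), and also (c) for $p<2$. For $p=2$ and $q<1$, (c) follows from (b).

Finally, let $2-\sqrt2\le q\le0.9$, and let $\kappa$ be the right side of \eqref{closed}. Then $G$ is maximal at
\[
r_0=\frac{3-q}{(1-q)\kappa}=\bigl[(1-q)(3-q)\bigr]^{-1/(2-q)}\ge1,\qquad\text{with}\qquad G(r_0)=\frac{r_0^{q-1}\kappa^2}{(3-q)^2}=\kappa .
\]
The constraint $u=\sqrt{\kappa/r_0}\ge1$ is equivalent to $(3-q)^{4-q}(1-q)^q\ge1$. The left side decreases in $q$ and exceeds $1$ at $q=0.9$. So $M_q(\kappa)=2\kappa$, and the supremum is attained. This gives $\kappa=\kappa_q(2)$.
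\end{proof}

Table~\ref{tab} compares $\delta^*(2)$ with \eqref{old}. The pairs $(1.5,0.8)$ and $(2,0.7)$ are those used in the sparse recovery experiments of \cite{ZHW}. The theorem of \cite{ZHW} can also exploit a prior bound on $\|x^*\|_1/\|x^*\|_p$. Its threshold stays below $1/\sqrt2$ for every such bound, so Theorem~\ref{thm:main} improves that version as well wherever $\delta^*(2)=1/\sqrt2$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$(p,q)$ & $(1.5,0.8)$ & $(1.5,1)$ & $(2,0.5)$ & $(2,0.7)$ & $(2,0.9)$\\
\hline
$\hat\delta$ from \cite{ZHW} & $0.260$ & $0.201$ & $0.406$ & $0.327$ & $0.267$\\
Optimal $\delta^*(2)$ & $1/\sqrt2$ & $1/\sqrt2$ & $1/\sqrt2$ & $0.704$ & $0.671$\\
\hline
\end{tabular}
\caption{Bounds on $\delta_{2k}$ for recovery of all $k$-sparse signals. Decimals are rounded.}\label{tab}
\end{table}

\section{RIP Analysis for $p>2$}\label{sec:large}

For $p>2$ the critical order is superlinear in $k$. Its growth is governed by
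\begin{equation}\label{K}
K=\sup_{X\ge0,\ H>0}\ \frac1H\biggl[\Bigl(\frac{1+(X+H)^p}{1+X^p}\Bigr)^{q/p}-1\biggr].
\end{equation}
By the triangle inequality, the bracket is at most $(1+H)^q-1\le qH$. Thus $0<K\le q$. For $q=1$, taking $X=0$ and $H\to\infty$ gives $K=1$. Put $R=K(k-1)^{1-1/p}-1$.

\begin{theorem}[Sharp Asymptotics]\label{thm:large}
Let $p>2$ and $0<q\le1$.
\begin{enumerate}
\item[(i)] Fix $t,c>0$, and let $s=\lceil tk\rceil$ and $\delta=ck^{1/p-1/2}$. If $c<\sqrt t/K$, then for all large $k$ the condition $\delta_s<\delta$ guarantees \eqref{err}. If $c>\sqrt t/K$, then for all large $k$ exact recovery fails for some matrix with $\delta_s<\delta$.
\item[(ii)] For fixed $\delta$, we have $\Lambda_k(\delta)\sim\dfrac{\delta^2}{1-\delta^2}K^2k^{2-2/p}$ as $k\to\infty$.
\item[(iii)] Let $A\in\R^{m\times n}$, $k\le n$ and $R>0$. If every nonzero $k$-sparse $x$ minimizes $F$ on $\{z\ne0:Az=Ax\}$, then $m\ge\frac12\min\{n,R^2\}$.
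\end{enumerate}
\end{theorem}

The lower bounds use signals with one distinguished entry and $k-1$ equal ones. Signals of this shape are also extremal for the local optimality coefficient in \cite[Corollary~3.3]{YH}.

\begin{lemma}\label{lem:spike}
Let $2\le k\le n$, and let $h\in\R^n$ satisfy $\|h\|_1<(R+1)\|h\|_\infty$. Then $F(x+h)<F(x)$ for some nonzero $k$-sparse $x$ with $x+h\ne0$.
\end{lemma}

\begin{proof}
We may assume that $h\ge0$ and $h_1=\|h\|_\infty$. Choose $X,H$ in \eqref{K} whose value $K'$ satisfies $\|h\|_1<K'(k-1)^{1-1/p}h_1$. By homogeneity we may assume that $h_1=H$. Let $x=(X,(k-1)^{-1/p}\one_{k-1},0)$. Then $\|x\|_1\ge(k-1)^{1-1/p}$, and
\[
\frac{\|x+h\|_1}{\|x\|_1}<1+K'H=\Bigl(\frac{1+(X+H)^p}{1+X^p}\Bigr)^{q/p}\le\frac{\|x+h\|_p^q}{\|x\|_p^q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:growth}
For every $\eta>0$ there are $C$ and $k_0$, depending only on $p,q,\eta$, such that for all $k\ge k_0$ and all $\delta\in(0,1)$,
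\[
\frac{\delta^2}{1-\delta^2}R^2\le\Lambda_k(\delta)\le\frac{\delta^2}{1-\delta^2}(K+\eta)^2k^{2-2/p}+C\delta k .
\]
\end{lemma}

\begin{proof}
Take $k$ so large that $R>0$, and let $0<R'<R$. Let $h$ have first entry $H=aR'/2$ and further entries in $[0,1]$ that sum to $R'H$, padded with zeros if necessary. By Lemma~\ref{lem:spike}, $h$ is the difference of a $k$-pair. Moreover $\Psi(h)\ge aR'H-H^2=a^2R'^2/4$. Letting $R'\uparrow R$ proves the lower bound.

For the upper bound, let $(x,z)$ be a $k$-pair, $S=\operatorname{supp}(x)$ and $h=z-x$. Put
\[
g_i=\operatorname{sign}(h_i)\max\{|h_i|-1,0\},\qquad H=\|g\|_2,\qquad L=\|h\|_1 .
\]
Then $\Psi(h)\le aL-H^2$ and $\|h-g\|_p\le L^{1/p}$. Also,
\begin{equation}\label{L}
L\le\|z\|_1-\|x\|_1+2\|h_S\|_1\le\|z\|_1-\|x\|_1+2k+2\sqrt kH .
\end{equation}

Let $J$ index the $j=\lceil\sqrt k\rceil$ largest entries of $g$ in magnitude, again padding with zeros if necessary. Since $\|g_{J^c}\|_\infty\le H/\sqrt j$, we have $\|g_{J^c}\|_p\le j^{1/p-1/2}H$. Put
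\[
X=\|x_J\|_p,\qquad Y=\|x_{J^c}\|_p,\qquad Q=\frac{((X+H)^p+Y^p)^{1/p}}{\|x\|_p}\in\Bigl[1,\,1+\frac H{\|x\|_p}\Bigr].
\]
The triangle inequality gives $\|z\|_p\le Q\|x\|_p+j^{1/p-1/2}H+L^{1/p}$. The function $y^q$ is $1$-Lipschitz on $[1,\infty)$, and $\|x\|_1\le k^{1-1/p}\|x\|_p$. So $F(z)\le F(x)$ implies
\[
\|z\|_1-\|x\|_1\le\|x\|_1(Q^q-1)+k^{1-1/p}\bigl(j^{1/p-1/2}H+L^{1/p}\bigr).
\]
We have $\|x\|_1\le k^{1-1/p}Y+j^{1-1/p}X$ and $X(Q^q-1)\le H$. We also have $Y(Q^q-1)\le KH$. This is trivial if $YH=0$, and otherwise it is \eqref{K} at $(X/Y,H/Y)$. Substituting into \eqref{L} gives
\[
L\le\bigl(Kk^{1-1/p}+j^{1-1/p}+k^{1-1/p}j^{1/p-1/2}+2\sqrt k\bigr)H+k^{1-1/p}L^{1/p}+2k .
\]
As $p>2$, the coefficient of $H$ is $(K+o(1))k^{1-1/p}$. By Young's inequality, $k^{1-1/p}L^{1/p}\le\eta'L+C_{\eta'}k$ for every $\eta'>0$. Hence $L\le(K+\eta)k^{1-1/p}H+C'k$ for large $k$, with $C'$ depending only on $p,q,\eta$. Therefore
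\[
\Psi(h)\le aL-H^2\le\tfrac14a^2(K+\eta)^2k^{2-2/p}+C'ak .
\]
Divide by $\kappa$ and use $a/\kappa\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Part (ii) is immediate from Lemma~\ref{lem:growth}. For $\delta=ck^{1/p-1/2}$, the same lemma gives $\Lambda_k(\delta)/k\to c^2K^2$. So (i) follows from Theorem~\ref{thm:order}.

For (iii), Lemma~\ref{lem:spike} shows that $|h_i|\le R^{-1}\sum_{j\ne i}|h_j|$ for every $h\in\ker A$ and every $i$. By the Hahn--Banach theorem there are numbers $|B_{ij}|\le1/R$, $j\ne i$, such that $h_i+\sum_{j\ne i}B_{ij}h_j=0$ on $\ker A$. Set $B_{ii}=1$. Then $\ker A\subseteq\ker B$, so $B$ has rank at most $m$.

We finish with the standard trace bound for perturbed identity matrices; see \cite{Alon}. The trace is at most the sum of the singular values, so
\[
n^2=(\operatorname{tr}B)^2\le m\|B\|_F^2\le m(n+n^2/R^2).
\]
Thus $m\ge(1/n+1/R^2)^{-1}\ge\frac12\min\{n,R^2\}$.
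\end{proof}

At order $2k$, the leading constant in \eqref{old} is $1/(qt_0+q+1)<1/(2q+1)$. The optimal constant $\sqrt2/K\ge\sqrt2/q$ is more than $3\sqrt2$ times as large. Part (iii) shows that the loss for $p>2$ belongs to the model itself. No choice of matrix and no fixed $q>0$ can remove it.

\section{Conclusion}\label{sec:con}

We have characterized the optimal RIP conditions for uniform recovery by $\ell_1/\ell_p^q$ minimization. For $p\le5/3$, the model has the same threshold as basis pursuit at every order $\lceil tk\rceil$ with $t\ge2$. For $p=2$, the two thresholds agree exactly when $q\le2-\sqrt{t/(t-1)}$. For $p>2$, the threshold is asymptotic to $\sqrt t\,K^{-1}k^{1/p-1/2}$.

Two questions remain open. For $5/3<p<2$, outside the cases in Theorem~\ref{thm:main}(iii), the threshold is determined by \eqref{Theta} and bounded explicitly, but we have no closed form for it. Also, our guarantees cover global minimizers and feasible points with $F(\bar x)\le F(x^*)$. They do not cover arbitrary stationary points of \eqref{prob}.

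\end{document}
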